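# BANACH SPACES CARRYING A UNIFORMLY MONOTONE OPERATOR: FAILURE OF THE THREE-SPACE PROPERTY, OF DUALITY AND OF POWER TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the real Banach spaces $E$ that carry a uniformly monotone operator $E\to E^*$ by a Liouville property for finite reversible Markov chains. We construct a separable reflexive space that carries no such operator, although it has a subspace that does and the quotient is a Hilbert space. Its $n$-dimensional subspaces are $O(\log n)$-Euclidean, which is the least possible order. We deduce that the existence of such an operator need not pass to the dual space, and that its modulus cannot always be improved to a power.

An operator $F:E\to E^*$, defined on the whole of a real Banach space, is called *uniformly monotone* if

$$\langle x-y,F(x)-F(y)\rangle\ge\gamma(\|x-y\|)\,\|x-y\|,\qquad x,y\in E,\tag{1}$$

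where $\gamma$ is continuous and strictly increasing, $\gamma(0)=0$ and $\gamma(\infty)=\infty$. Let $\mathcal K$ be the class of spaces carrying such an operator. Kachurovskii [1] asked whether every space belongs to $\mathcal K$. He proved that if $F$ is the hemicontinuous gradient of a functional uniformly continuous on bounded sets, then $E$ has an equivalent uniformly convex norm.

The gradient case is now well understood (see [2]). It leads exactly to the superreflexive spaces, and these obey three fundamental laws: the class is self-dual (James, Enflo [3, 4]), it has the three-space property (Enflo, Lindenstrauss, Pisier [5]), and the modulus can be taken to be a power (Pisier [6]).

We prove three theorems without the gradient assumption, and find that all three laws fail. The first theorem is a criterion for membership in $\mathcal K$, by an inequality related to Ball's Markov cotype [7]. The second, which is the main one, disproves the three-space property. It also determines how close to Hilbert space a space outside $\mathcal K$ can be. The third proves a one-sided three-space theorem and disproves the other two laws. In contrast, Ball's companion notion, nontrivial Markov type, has recently been shown to characterize superreflexivity [8].

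Throughout, $C$ denotes absolute constants.

**1.** A *chain* is a random pair $(i,j)$ of elements of a finite set $I$, with symmetric law. States of probability zero are discarded. For $f:I\to E$ put

$$f^-=f(i),\quad f^+=f(j),\quad \nabla f=f^--f^+,\quad Pf(i)=\mathbb E[f^+\mid i],$$

$$\Delta=1-P,\qquad A_n=\frac1n\sum_{k=0}^{n-1}P^k .$$

Let $\lambda_n(E)$ be the least constant such that $\|\nabla A_nf\|_{L_2}\le\lambda_n(E)\|f\|_{L_2}$ for all chains and all $f$. It does not increase on passing to subspaces or quotients. For an $\ell_2$-sum it is the supremum over the summands.

**Theorem 1.** *For a real Banach space $E$ the following are equivalent.*

*(a) $E\in\mathcal K$.*

*(b) For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, on every chain, $\|f\|_{L_\infty}\le1$ and $\|\Delta f\|_{L_1}\le\delta(\varepsilon)$ imply $\|\nabla f\|_{L_1}\le\varepsilon$.*

*(c) $\lambda_n(E)\to0$.*

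*The operator can then be chosen bounded on bounded sets and, if $E$ is separable, norm-to-weak\* continuous. If $\lambda_n(E)=O(n^{-\alpha})$ with $\alpha>0$, one can also take $\gamma(s)=s^{2+2/\alpha}$.*

We prepare the proof in the generality needed in Section 2. Let a group $\Gamma$ act on a normed space $E$ by linear isometries. A *$\Gamma$-chain* is a finitely valued random triple $(i,j,g)\in I\times I\times\Gamma$ with the same law as $(j,i,g^{-1})$. We put $f^+=gf(j)$, keep the other definitions, and obtain constants $\lambda_n^\Gamma$. For equivariant $F$, symmetry gives

$$\mathbb E\langle\nabla f,F(f^-)-F(f^+)\rangle=2\,\mathbb E\langle\Delta f,F(f)\rangle.\tag{2}$$

Since $P$ is a contraction and $\|f-A_nf\|_{L_2}\le\frac n2\|\Delta f\|_{L_2}$, we have

$$\|\Delta A_nf\|_{L_2}\le\tfrac2n\|f\|_{L_2},\qquad \|\nabla f\|_{L_2}\le\lambda^\Gamma_n\|f\|_{L_2}+n\|\Delta f\|_{L_2}.\tag{3}$$

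By (2) and (3), $\lambda_n^\Gamma\le2n^{-1/2}$ in a Hilbert space. The scalar function $r=\|f\|$ satisfies $\Delta r\le\|\Delta f\|$, so for every function $\theta\ge0$

$$\mathbb E\,(\theta(r^-)-\theta(r^+))(r^--r^+)\le2\,\mathbb E\,\theta(r)\|\Delta f\|.\tag{4}$$

**Lemma 1.** *Let $\Gamma$ act freely on $E\setminus\{0\}$. Let $\psi(x,y)$ be a symmetric invariant function, and let $b(x)\ge0$ be invariant with $b(0)=0$. Suppose that $\mathbb E\psi(f^-,f^+)\le2\mathbb E\,b(f)\|\Delta f\|$ for all $\Gamma$-chains and all $f$. Then there is an equivariant $F:E\to E^*$ with $\|F(x)\|\le b(x)$ and $\langle x-y,F(x)-F(y)\rangle\ge\psi(x,y)$.*

**Proof.** The equivariant maps with $\|F\|\le b$ form a product of weak\* compact balls, one for each orbit. By compactness and the minimax theorem, it suffices to satisfy any one finite convex combination of the required inequalities.

Choose representatives $f(i)$ of the orbits involved. Assign to the pair $(g_1f(i),g_2f(j))$ the triple $(i,j,g_1^{-1}g_2)$, and symmetrize the weights. This gives a $\Gamma$-chain. Take $F(f(i))$ of norm at most $b(f(i))$ with $\langle\Delta f(i),F(f(i))\rangle=b(f(i))\|\Delta f(i)\|$, and apply (2). ∎

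**Proof of Theorem 1.** Here $\Gamma$ is trivial. An everywhere defined monotone operator on a Banach space is locally bounded [9]. Say $\|F(x)\|\le M$ for $\|x\|\le r_0$. Then (1) and (2) give

$$\mathbb E\,\gamma(r_0\|\nabla f\|)\|\nabla f\|\le2M\|\Delta f\|_{L_1}\quad\text{if }\|f\|_{L_\infty}\le1,\tag{5}$$

so (a) implies (b). By (3), (c) implies (b). If $\lambda_n=O(n^{-\alpha})$, it gives $\delta(\varepsilon)$ proportional to $\varepsilon^{2+2/\alpha}$ for $\varepsilon\le1$.

Assume (b), and let $0<\varepsilon\le1$. We claim that, with $\delta_1(\varepsilon)=C^{-1}\min\{\varepsilon,\delta(\varepsilon/40)\}$, every $f$ satisfies

$$\delta_1(\varepsilon)\,\mathbb P\{1\le\max(r^-,r^+)\le2,\ \|\nabla f\|\ge\varepsilon\}\le2\,\mathbb E\,1_{r>1/2}\|\Delta f\|.\tag{6}$$

Let the weights $a_{ij}$ be proportional to the law of $(i,j)$, and let $a_i=\sum_ja_{ij}$. Call the jump $i\to j$ *long* if $1\le r_i\le2$ and $\|f(i)-f(j)\|\ge\varepsilon$. Let $m_i$ be the total weight of the long jumps from $i$. If $m=0$ there is nothing to prove, so normalize $\sum m_i=1$. Put $d=\sum_{r_i>1/2}a_i\|\Delta f(i)\|$. It suffices to show that $d\ge\delta_1(\varepsilon)$.

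For $\theta(s)=\min\{(s-\frac12)_+,\frac72\}$, inequality (4) gives

$$\sum a_{ij}(\theta(r_i)-\theta(r_j))(r_i-r_j)\le7d.\tag{7}$$

Let $D$ be the union of those components of the weighted graph on $\{\frac12<r<3\}$ that meet the support of $m$. Start a walk at a point $\xi$ of law $m$. From $i\in D$ it jumps to $j$ with probability $a_{ij}/(a_i+m_i)$, and otherwise it *halts*. It also ends on leaving $D$. Let $\zeta$ be its final position and $p$ the probability that it leaves $D$.

The matrix $K=(\operatorname{diag}(a_i+m_i)-(a_{ij}))|_D$ is symmetric and positive definite. The vector $h=K^{-1}m$ lists the halting probabilities, so $0\le h\le1$. The expected number of visits to $j$ is $h_j(a_j+m_j)$. Hence $f$, evaluated along the walk, is a martingale plus a drift of expected total variation at most $d$.

Let $\chi$ vanish off $D$. On $D$ let it be the piecewise linear function of $r$ equal to $1$ on $[1,2]$ and to $0$ at $\frac12$ and $3$. By the Cauchy–Schwarz inequality and (7),

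$$1=\langle m,\chi\rangle^2\le\langle m,h\rangle\langle\chi,K\chi\rangle\le(1-p)(1+14d).$$

Thus $p\le14d$. Again by (7),

$$\mathbb E[r_\zeta;\,r_\zeta>4]\le\sum_{i\in D,\ r_j>4}a_{ij}r_j\le Cd.$$

Put $\xi'=\zeta$ if the walk halts, and $\xi'=\xi$ otherwise. Then $\mathbb E\|f(\zeta)-f(\xi')\|\le Cd$. Off the diagonal the law of $(\xi,\xi')$ is $m_i(K^{-1})_{ij}m_j$, so $(\xi,\xi')$ is a chain. On this chain $\|f\|_{L_\infty}\le2$ and $\|\Delta f\|_{L_1}\le Cd$. If $d<\delta_1(\varepsilon)$, condition (b) therefore gives

$$\mathbb E\|f(\zeta)-f(\xi)\|\le\varepsilon/20+Cd.$$

At every visit, halting and a long jump are equally likely. So a long jump occurs with probability at least $(1-p)/2$. Stop the walk when $f$ first moves a distance at least $\varepsilon/2$ from $f(\xi)$. Optional stopping yields $\varepsilon(1-p)/4\le\varepsilon/20+Cd$. This is impossible if the constant in $\delta_1$ is large, and (6) is proved.

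Lemma 1 and (6) provide monotone operators $F_\varepsilon$ with $\|F_\varepsilon(x)\|\le1_{\|x\|>1/2}$. The sum $F_0=\sum_{l\ge1}2^{-l}F_{2^{-l}}$ is monotone and obeys the same bound. For $1\le\max(\|x\|,\|y\|)\le2$ it satisfies

$$\langle x-y,F_0(x)-F_0(y)\rangle\ge\beta(\|x-y\|),\qquad\beta(s)=\sum_{l\ge1,\ 2^{-l}\le s}2^{-l}\delta_1(2^{-l}).$$

Put $F(x)=\sum_{k\in\mathbb Z}b_kF_0(2^{-k}x)$ with $b_k>0$. Only terms with $2^k<2\|x\|$ occur. If $2^k\le\max(\|x\|,\|y\|)<2^{k+1}$ and $s=\|x-y\|$, then $s\le2^{k+2}$ and

$$\langle x-y,F(x)-F(y)\rangle\ge b_k2^k\beta(2^{-k}s).\tag{8}$$

We make three choices of $b_k$. Each gives an operator bounded on bounded sets.

First let $b_k=2^k$. Then $\|F(x)\|\le4\|x\|$, and (2) and (8) give

$$\|\nabla f\|_{L_2}^2\le2\varepsilon^2\|f\|_{L_2}^2+C\beta(\varepsilon)^{-1}\|f\|_{L_2}\|\Delta f\|_{L_2}.$$

Applied to $A_nf$, this proves (c).

Next let $b_k=2^k$ for $k\le0$ and $b_k=2^k/\beta(4^{-k})$ for $k>0$. The right side of (8) is at least $s^2/16$ unless $s/4\le2^k\le\max(1,1/s)$. For $s\ge s_0>0$ there are finitely many such exceptional $k$, and there are none for $s>4$. Hence (1) holds with a positive nondecreasing function $\gamma_0$ tending to infinity. Taking $\gamma(s)=(1+s)^{-1}\int_0^s\gamma_0$ proves (a).

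Finally, if $\lambda_n=O(n^{-\alpha})$, then $\beta(s)$ dominates a multiple of $s^q$ on $[0,4]$, where $q=3+2/\alpha$. Take $b_k$ proportional to $2^{k(q-1)}$.

It remains to arrange continuity. Monotonicity and local boundedness give

$$\limsup_{y\to x}\langle e,F(y)\rangle=\lim_{s\downarrow0}\langle e,F(x+se)\rangle .$$

So the Borel set of discontinuities of $\langle e,F(\cdot)\rangle$ meets each line parallel to $e$ in a countable set. Let $(e_k)$ be dense in the unit sphere, and let $u=\sum2^{-k}s_ke_k$ with $s_k$ independent and uniform on $[0,1]$. For each $x$, the map $F$ is almost surely norm-to-weak\* continuous at $x+u$. The weak\* average $\mathbb EF(x+u)$ therefore exists, is norm-to-weak\* continuous, and satisfies (1). ∎

We record one more consequence of Lemma 1. From $\|\Delta f\|\le2r+|\Delta r|$ and (4) with $\theta(s)=s$ we get $\|\Delta f\|_{L_2}^2\le6\mathbb E\|f\|\|\Delta f\|$. By (3), if $\Gamma$ acts freely on $E\setminus\{0\}$, then for each $k$ there is an equivariant $F$ with

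$$\|F(x)\|\le6k^2\|x\|,\qquad\langle x-y,F(x)-F(y)\rangle\ge\|x-y\|^2-(\lambda_k^\Gamma)^2(\|x\|^2+\|y\|^2).\tag{9}$$

**2.** Let $d_n(E)$ be the supremum of the Banach–Mazur distances from the $n$-dimensional subspaces of $E$ to $\ell_2^n$. If $E$ is not superreflexive, the triangular matrices $(1_{i\le j})_{i,j\le n}$ factor uniformly through $E$ [3]. Their Hilbert space factorization norms have order $\log n$ [10]. So $\liminf d_n(E)/\log n=0$ implies superreflexivity, and hence $E\in\mathcal K$. The order of growth in the next theorem is therefore the least possible.

**Theorem 2.** *There are a separable reflexive real Banach space $E$ and a closed subspace $Y$ such that:*

*(a) $Y$ carries a norm-to-weak continuous operator satisfying (1) with $\gamma(s)=s^{46}$;*

*(b) $E/Y$ is a Hilbert space;*

*(c) $E$ carries no uniformly monotone operator;*

*(d) $d_n(E)\le C\log n$ for $n\ge2$.*

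The space is a twisted sum in the sense of Kalton and Peck [11], built on finite graphs of large girth. Sparse flows on such a graph behave like flows on a tree, and this will give (a). The random walk on the graph behaves like the walk on a tree, which has nonconstant bounded harmonic functions, and this will give (c). Graphs of large girth were recently used for another renorming problem in [12].

Let $\kappa_n(X)$ be the supremum of the norms on $\ell_2^n(X)$ of the $n\times n$ matrices that are contractions on $\ell_2^n$. By the Lindenstrauss–Pełczyński criterion [13], the distance from $X$ to a Hilbert space is $\sup_m\kappa_m(X)$. If $\dim X=n\ge2$, Carathéodory's theorem replaces any finite family $(x_i)$ by at most $n^2$ vectors with the same $\sum x_i\otimes x_i$ and the same $\sum\|x_i\|^2$. Hence $d_n\le\kappa_{n^2}$.

A *flow* on a graph is a finitely supported antisymmetric function $c(x,y)$ on its directed edges. Put $\operatorname{div}c(x)=\sum_yc(x,y)$. In the norms $\|c\|_p$ each edge is counted once.

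The first lemma uses a quotient of the Pisier–Xu interpolation space between bounded variation and the supremum norm [14]. Part (iii) is essentially a known property of that space (see [15, Chapter 12]); we include a proof. The differential equation in the proof of (ii) is a form of Dahl's model of hysteresis.

**Lemma 2.** *Let $\mathbb T$ be the 3-regular tree, with a cyclic order of the edges at each vertex. Let $\Gamma$ be a group of automorphisms preserving these orders. There is a $\Gamma$-invariant norm $\|\cdot\|_{\mathbb T}$ on flows such that:*

*(i) $C^{-1}\|c\|_\infty\le\|c\|_{\mathbb T}\le\min\{\|c\|_2,\,2\|\operatorname{div}c\|_1\}$, and restriction to a finite subtree does not increase the norm;*

*(ii) $\lambda_n^\Gamma\le Cn^{-1/10}$;*

*(iii) $\kappa_n\le C\log n$ for $n\ge2$.*

**Proof.** Walking around a finite subtree $B$ orders its directed edges cyclically. These orders are compatible, and they define a $\Gamma$-invariant cyclic order on all directed edges. If $e\notin B$, then $e$ and its reverse $\bar e$ lie in the same gap between directed edges of $B$.

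A *step function* $U$ is a function on directed edges that is constant on the arcs $[e_1,e_2),\dots,[e_l,e_1)$ of some finite partition. Let $\mu_U$ be the sequence of its jumps, and let $\operatorname{Var}U=\|\mu_U\|_1$. Then $c_U(e)=U(e)-U(\bar e)$ is a flow. For each *level* $j\in\mathbb Z$ put

$$\|U\|_{(j)}=\max\{2^{-j/2}\operatorname{Var}U,\ 2^{j/2}\|U\|_\infty\},$$

and define, using finite sums,

$$\|c\|_{\mathbb T}^2=\inf\Big\{\sum_j\|U_j\|_{(j)}^2+\|c'\|_2^2:\ c=\sum_jc_{U_j}+c'\Big\}.$$

(i) The lower bound follows from $\|c_U\|_\infty\le2^{1-|j|/2}\|U\|_{(j)}$. The unit flow along a path $e_1,\dots,e_l$ is $c_U$ for $U=1_{[e_1,\bar e_l)}$, so it has norm at most $2$. Every flow $c$ is the sum over $x$ of $\operatorname{div}c(x)$ times the unit flow from $x$ to a base point. This gives the upper bound. To restrict $c_U$ to $B$, keep the values of $U$ on $B$ and extend each over the gap that follows it.

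For the other two parts we regard step functions as functions on a circle. Given finitely many of them, take a finite set of directed edges containing all their jumps. Assign a unit interval to each of these edges and join the intervals in cyclic order. Sequences such as $\mu_U$ become piecewise constant densities, and $U$ becomes piecewise linear with $\dot U=\mu_U$. Conversely, evaluation at the right endpoints turns a function on the circle into a step function. It increases neither the variation nor the supremum.

(ii) Fix $N=2^j$ and $\varepsilon=2^{-k}\le1$. Consider data $(U,\sigma)$ with $\sigma$ finitely supported and

$$\|U\|_\infty\le1,\qquad|\mu_U|\le\sigma,\qquad\|\sigma\|_1\le N.$$

Write $p=(\mu_U,\sigma)$. Let $z$ be the periodic solution of

$$\dot z=\mu_U-\varepsilon\sigma z,$$

with $z=0$ if $\sigma=0$. The function $y=U-z$ satisfies $\dot y=\varepsilon\sigma(U-y)$, so it is a weighted average of values of $U$. Hence

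$$|z|\le2,\qquad|\dot z|\le3\sigma,\qquad\operatorname{Var}y\le2\varepsilon N.$$

Define a linear functional on pairs of finitely supported sequences by

$$\ell_p(\mu',\sigma')=\int\Big(z\mu'-\frac\varepsilon2z^2\sigma'\Big).$$

It has norm at most $2$ on $\ell_1\oplus_1\ell_1$. Enlarging the finite set of edges only inserts intervals on which $z$ is constant. So $\ell_p$ is well defined and equivariant.

For two sets of data, the identity $\int(z-\tilde z)(\dot z-\dot{\tilde z})=0$ gives

$$D:=(\ell_p-\ell_{\tilde p})(p-\tilde p)=\frac\varepsilon2\int(z-\tilde z)^2(\sigma+\tilde\sigma).$$

Let $V'$ be $z-\tilde z$ truncated to $[-\varepsilon,\varepsilon]$, and let $V''=U-\tilde U-V'$. Then $\operatorname{Var}V'\le6N$, $\|V''\|_\infty\le3$, and

$$\operatorname{Var}V''\le4\varepsilon N+\frac3\varepsilon\int|z-\tilde z|(\sigma+\tilde\sigma)\le4\varepsilon N+6\sqrt{ND/\varepsilon^3}.$$

Consequently

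$$\|V'\|_{(j+k)}+\|V''\|_{(j-k)}\le C\big(\sqrt{\varepsilon N}+\varepsilon^{-2}\sqrt D\big).\tag{10}$$

Now let $U_0$ map the states of a $\Gamma$-chain to step functions. Normalize it so that $\varphi=N^{-1/2}\|U_0\|_{(j)}$ has $L_2$-norm $1$. Put $s=A_n\varphi$, and define data at each state by

$$sU=A_nU_0,\qquad s\sigma=A_n|\mu_{U_0}|,$$

taking zero data where $s=0$. Let $\hat p=sp$, and let $D$ refer to the pair $p^-,p^+$. Symmetry and (3) give

$$\mathbb E\,s^-s^+D=2\,\mathbb E\,\ell_{p^-}(s^+\hat p^--s^-\hat p^+)=2\,\mathbb E\,\ell_p(s\Delta\hat p-\hat p\Delta s)\le CN/n.$$

Moreover $\|\nabla s\|_{L_2}\le2n^{-1/2}$, and

$$\nabla A_nU_0=\min(s^-,s^+)(U^--U^+)+V_0,\qquad\|V_0\|_{(j)}\le\sqrt N\,|\nabla s|.$$

Choose $\varepsilon$ within a factor $2$ of $n^{-1/5}$. By (10), $\nabla A_nU_0$ is a sum of three terms at the levels $j-k$, $j$, $j+k$, each of $L_2$-norm at most $Cn^{-1/10}\sqrt N$. The shift $k$ does not depend on $j$, so these estimates can be summed in squares over the levels. The term $c'$ is Hilbertian. This proves (ii).

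(iii) Let $M$ be a contraction on $\ell_2^n$, and take representations of $n$ flows by functions $U_{i,j}$. The terms $c'$ can again be ignored. After subtracting constants, the negative levels can be merged into level $0$ at bounded cost.

Split the levels into blocks $[a,a+L)$ of length $L=\lceil\log_2n\rceil$. Fix a block. With $j$ running over it, put

$$b^2=\sum_{i,j}\|U_{i,j}\|_{(j)}^2,\qquad V=M\Big(\sum_jU_{i,j}\Big)_{i\le n}.$$

The curve $V$ in $\ell_2^n$ has supremum at most $C2^{-a/2}b$ and length at most $C2^{a/2}nb$. Its increments over any partition have square sum at most $Cb^2$. Indeed, the increment sequences of $U_{i,j}$ and $U_{i,j'}$ have scalar product at most $2^{1-|j-j'|/2}\|U_{i,j}\|_{(j)}\|U_{i,j'}\|_{(j')}$.

Take nested partitions into $2^l$ arcs on which $V$ has equal length. Let $V_l$ be constant on each arc, with the value of $V$ at its left endpoint. Each coordinate of $V-V_{a+3L}$ has norm at most $Cbn^{-1/2}$ at level $a+3L$.

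Write $V_{a+3L}=V_a+\sum_{a<l\le a+3L}(V_l-V_{l-1})$. In each of these $3L+1$ terms the step values have square sum at most $Cb^2$, and their norms are at most $C2^{-a/2}b$. In each coordinate of each term, rank the steps by decreasing modulus.

Place the steps of rank at most $2^{a-L}$ at level $a-L$. This costs at most $Cbn^{-1/2}$. For $a-L<j\le a+3L$, place the steps of rank in $(2^{j-1},2^j]$ at level $j$. The squares of these costs sum to at most $C$ times the square sum of that coordinate's values.

Thus $V$ is represented on the levels $[a-L,a+3L]$ at total $\ell_2$-cost $CLb$. Each level is used by at most five blocks, and (iii) follows. ∎

The next lemma extracts the sparse part of a vector in an almost linear way. It combines an energy increment argument with Maurey's sampling method.

**Lemma 3.** *For $0<\eta<1$ there is an integer $m=m(\eta)$ with the following property. Let $|\cdot|$ be a Euclidean norm on $\mathbb R^d$ in which the coordinate vectors $\delta_i$ have norm $1$. Then there is a map $S:\mathbb R^d\to\mathbb R^d$, commuting with real scalars and fixing each $\delta_i$, such that $Sa$ has at most $m$ nonzero coordinates and*

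$$|Sa|\le2|a|,\quad\|Sa\|_1\le m|a|,\quad|\langle a-Sa,\delta_i\rangle|\le\eta|a|,\quad|a-Sa|\le\eta\|a\|_1,\tag{11}$$

$$\Big|\sum_kSa_k\Big|\le\eta\sum_k|a_k|\quad\text{whenever }\sum_ka_k=0.\tag{12}$$

**Proof.** Let $|a|=1$. Let $T_ja$ be the point of $\{\|\cdot\|_1\le2^j\}$ nearest to $a$, and put $r_j=a-T_ja$. Write $\|r\|_*=\max_i|\langle r,\delta_i\rangle|$. The projection inequality gives $\langle r_j,T_ja\rangle=2^j\|r_j\|_*$. Hence

$$|r_{j-1}|^2-|r_j|^2\ge2\langle r_j,T_ja-T_{j-1}a\rangle\ge2^j\|r_j\|_*,$$

and so $\sum_{j\ge1}2^j\|r_j\|_*\le1$.

Put $J=\lceil4/\eta^2\rceil$ and $T=J^{-1}\sum_{j=1}^JT_j$. Then $|Ta|\le1$ and $\|a-Ta\|_*\le1/J$. Also $|a-Ta|\le\|a\|_1/J$, since $r_j=0$ for $2^j\ge\|a\|_1$.

Let $a$ now be a finitely valued random unit vector of mean zero. Then $\mathbb ET_ja=-\mathbb Er_j$, so $|\mathbb ET_ja|^2\le2^j\mathbb E\|r_j\|_*$. Summing over $j$ gives $|\mathbb ETa|\le J^{-1/2}$.

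Finally, $Ta$ is the mean of a random vector with values $\pm2^J\delta_i$. Some average of $m=4^JJ$ samples lies within $J^{-1/2}$ of $Ta$; call it $Sa$. Make these choices odd in $a$, put $S\delta_i=T\delta_i=\delta_i$, and extend homogeneously. ∎

**Proof of Theorem 2.** We construct one finite-dimensional space $E_t$ for each positive multiple $t$ of $4$. Put

$$\rho=1-1/t,\qquad\eta=4^{-t},\qquad m=m(\eta),\qquad\eta'=\eta/(mt).$$

An integer $R$ is chosen last. The symbol $o(1)$ denotes quantities tending to $0$ as $R\to\infty$ with $t$ fixed, uniformly in all vectors and chains.

*Step 1: the graph.* We use the homology covers of [16]. Take a finite connected 3-regular graph $G_0$ of girth at least $R^2$, and a vertex $v_0$. The vertices of $G$ are the pairs $(v,\sigma)$, where $\sigma$ is a set of edges of $G_0$ with boundary $v+v_0$ modulo $2$. Join $(v,\sigma)$ to $(v',\sigma+vv')$ for each edge $vv'$. Then $G$ is a connected cover of $G_0$, so it is 3-regular of girth at least $R^2$.

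Let $d(x,y)$ be the Hamming distance between the sets $\sigma$. It is at most the graph distance. If $d(x,y)<R^2$, the sum of the two sets is a forest with boundary $v+v'$, hence a path. In that case the two distances agree.

Order the edges at each vertex of $G$ cyclically. Let $\Gamma$ be the deck group of the universal cover $\mathbb T\to G$. It is torsion-free and acts freely on vertices, so it acts freely on nonzero flows.

Mark the edges of $G_0$ independently with probability $1/t$. Partition the vertices of $G$ into *cells* $W$ according to the marked edges that $\sigma$ contains. Two vertices lie in the same cell with probability $\rho^{d(x,y)}$. A cell meets a path of length less than $R^2$ in an interval.

Call a set of $l$ vertices *well split* if every cell meets it in a set of diameter at most $R$. This fails with probability at most $l^2\rho^R$.

Let $H_t$ be the space of real functions on the vertices, with scalar product

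$$\langle\delta_x,\delta_y\rangle=\rho^{d(x,y)}.$$

It is positive definite, because $|a|^2=\mathbb E\sum_W(\sum_{x\in W}a_x)^2$. Let $S$ be the map of Lemma 3 for $H_t$ and $\eta$. Let $S'$ be the corresponding map for flows on $G$, with the norm $\|\cdot\|_2$ and the parameter $\eta'$.

*Step 2: the subspace.* A ball $B$ of radius $R$ in $G$ lifts to $\mathbb T$, uniquely up to $\Gamma$. For a flow $c$ on $G$ put

$$\nu(c)=\max_B\|c|_B\|_{\mathbb T}.$$

Two such balls that meet intersect in a subtree. So, by Lemma 2(i), $\nu(c)$ is the norm of the lift of $c$ whenever $c$ is supported in one ball.

Let $c_W$ be the restriction of $c$ to the edges with both ends in $W$. Define

$$[c]=\Big(\mathbb E\sum_W\nu(c_W)^2\Big)^{1/2},\qquad\Phi(c)=[S'c]+t^{-1/2}\|c\|_2 .$$

Then $[\cdot]$ is a norm, and $C^{-1}\|c\|_\infty\le[c]\le\|c\|_2$. By (12), $\Phi(\sum c_k)\le2\sum\Phi(c_k)$. Therefore

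$$\|c\|_Y=\inf\Big\{\sum\Phi(c_k):\sum c_k=c\Big\}$$

is a norm between $\Phi/2$ and $\Phi$. Call the resulting space $Y_t$. By (11),

$$t^{-1/2}\|c\|_2\le\|c\|_Y\le3\|c\|_2,\qquad\|c\|_\infty\le C\|c\|_Y,\tag{13}$$

$$\|c\|_Y\le[c]+t^{-1/2}\|c\|_2+\eta'\|c\|_1.\tag{14}$$

We claim that for large $R$

$$\lambda_n(Y_t)\le Cn^{-1/22}\quad(n\ge1),\qquad\kappa_n(Y_t)\le C\log n\quad(2\le n\le2^t).\tag{15}$$

For $n\ge t^2$, (13) gives $\lambda_n(Y_t)\le6\sqrt{t/n}\le6n^{-1/4}$.

Let $n<t^2$. Take the operator $F$ of (9) on the flows of $\mathbb T$, with $k=\lceil n^{5/11}\rceil$. For each flow $c\ne0$ on $G$, choose a ball $B$ centred at a vertex of its support. Define $\langle c',F_G(c)\rangle=\langle c'|_B,F(c|_B)\rangle$ by lifting $B$, and put $F_G(0)=0$. Then

$$|\langle c',F_G(c)\rangle|\le6k^2\nu(c)\nu(c').$$

If the supports of two flows together have diameter at most $R$, both flows lie in both chosen balls. By equivariance, the second inequality in (9) then holds for this pair, with $F_G$ and $\nu$.

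Put $\langle c',\mathcal F(c)\rangle=\mathbb E\sum_W\langle c'_W,F_G(c_W)\rangle$. Then $|\langle c',\mathcal F(c)\rangle|\le6k^2[c][c']$ for all flows. If $c$ and $c'$ are values of $S'$, their joint support is well split with probability $1-o(1)$. Hence

$$\langle c-c',\mathcal F(c)-\mathcal F(c')\rangle\ge[c-c']^2-Ck^{-1/5}([c]^2+[c']^2)-o(1)(\|c\|_2^2+\|c'\|_2^2).\tag{16}$$

On an arbitrary chain let $f=A_nf_0$, where $\|f_0\|_{L_2(Y_t)}\le1$, and put $u=S'f$. By (12) and (13), both $\Delta u-S'\Delta f$ and $\nabla u-S'\nabla f$ have $L_2(\ell_2)$-norm at most $C\eta'\sqrt t\le C/n$. Thus $\mathbb E[u]^2\le4$ and $\mathbb E[\Delta u]^2\le C/n^2$. By (2) and (16),

$$\mathbb E[\nabla u]^2\le Ck^{-1/5}+Ck^2/n+o(1)\le Cn^{-1/11}.$$

The Hilbertian term of $\Phi(\nabla f)$ has $L_2$-norm at most $2n^{-1/2}$. This proves the first part of (15).

For the second part, let $c_k'=\sum_iM_{ki}c_i$, where $M$ is a contraction and $\sum\|c_i\|_Y^2=1$. By (12), the flows $S'c'_k$ differ from $\sum_iM_{ki}S'c_i$ by a total $\ell_2$-error of at most $2\eta'n\sqrt t\le2$. When the joint support of the $S'c_i$ is well split, Lemma 2(iii) applies in each cell. The complementary event contributes $o(1)$. The Hilbertian terms do not increase in square sum. This proves (15).

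*Step 3: transport along rays.* Let $\Sigma$ be a set of at most $2^{t+1}m$ vertices. Let $\Sigma^+$ be the subgraph induced on its $3R$-neighbourhood. For large $R$ it is a forest. Indeed, a shortest cycle in $\Sigma^+$ would be isometrically embedded in $\Sigma^+$, and so would have length at most $|\Sigma|(12R+1)<R^2$.

Call an orientation $\omega$ of $\Sigma^+$ *admissible* if each component is directed towards a single vertex, whose degree in $\Sigma^+$ is less than $3$. Such orientations exist, and they remain admissible when $\Sigma$ is replaced by a subset.

For $z\in\Sigma$, follow $\omega$ along the ray $z=z_0,z_1,\dots,z_R$. Let $L_\omega\delta_z$ be the flow with value $\rho^k$ on $(z_k,z_{k+1})$ for $0\le k<R$. Extend $L_\omega$ linearly to functions $a$ supported in $\Sigma$. On a tree, such damped rays go back to Pytlik and Szwarc [17]. Put also

$$\Lambda a(x,y)=\tfrac t2\langle a,\delta_x-\delta_y\rangle,\qquad a\in H_t .$$

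For admissible $\omega,\omega'$ we claim that

$$\|L_\omega a\|_2\le\sqrt t\,|a|+o(1)\|a\|_1,\qquad\|L_\omega a-\Lambda a\|_\infty\le|a|+o(1)\|a\|_1,\tag{17}$$

$$[L_\omega a-L_{\omega'}a]\le C|a|+o(1)\|a\|_1.\tag{18}$$

Let $u(x)=\langle a,\delta_x\rangle$. For every edge of $\Sigma^+$ directed from $x$ to $y$,

$$\Big|L_\omega a(x,y)-\frac{u(x)-\rho u(y)}{1-\rho^2}\Big|\le t\rho^R\|a\|_1.\tag{19}$$

It suffices to check this for $a=\delta_z$. In the ball of radius $R$ about $z$, an edge either lies on the ray or points towards $z$. In both cases the difference vanishes. Outside the ball, $0\le u\le\rho^R$.

Summing (19) along a ray with weights $\rho^k$ gives a telescoping sum:

$$\langle L_\omega\delta_z,L_\omega a\rangle_{\ell_2}=\frac{u(z)}{1-\rho^2}+o(1)\|a\|_1 .$$

This proves the first part of (17). The second follows from the identity

$$\frac{u(x)-\rho u(y)}{1-\rho^2}=\Lambda a(x,y)+\frac{u(x)+u(y)}{2(1+\rho)},$$

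since off $\Sigma^+$ both flows are $o(1)\|a\|_1$.

We turn to (18). The flow $L_\omega a-L_{\omega'}a$ is supported on at most $2|\Sigma|R$ edges. Let $c$ be its restriction to the edges where $\omega$ and $\omega'$ disagree. By (19), the remainder has $\ell_1$-norm $o(1)\|a\|_1$.

Up to an error of $\ell_1$-norm $\rho^R\|a\|_1$, the divergence of $L_\omega a$ at $x$ is

$$a_x-t^{-1}\sum_{y\to x}L_\omega a(y,x).$$

The term $a_x$ cancels in the difference. So (17) gives

$$t\|\operatorname{div}c\|_2^2+t^{-1}\|c\|_2^2\le C|a|^2+o(1)\|a\|_1^2.\tag{20}$$

In each component of $\Sigma^+$ the two orientations disagree exactly on the path joining their sinks. Let $\Sigma'$ be the set of vertices of the support of $c$. The ball of radius $R+1$ about any $x\in\Sigma'$ lies in one component, so inside this ball $c$ is supported on a single geodesic. In particular,

$$\sum_{y\in\Sigma'}\rho^{d(x,y)}\le2t+o(1).$$

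Suppose that $\Sigma'$ is well split. Then at most two edges of the support of $c$ leave any cell, and Lemma 2(i) gives

$$\nu(c_W)^2\le C\Big(\sum_{x\in W}|\operatorname{div}c(x)|\Big)^2+C\sum_{x\in W,\ y\notin W}c(x,y)^2 .$$

Sum over $W$ and take expectations. The first term contributes at most $Ct\|\operatorname{div}c\|_2^2$, by the preceding row-sum bound. The second contributes at most $C\|c\|_2^2/t$. The event that $\Sigma'$ is not well split contributes $o(1)\|c\|_2^2$. Now (20) proves (18).

*Step 4: the twisted sum.* For $h\in H_t$ choose an orientation $\omega(h)$ admissible for the support of $Sh$, depending only on the line $\mathbb Rh$. Define the homogeneous map

$$\Omega h=L_{\omega(h)}Sh.$$

By (11) and (17),

$$\|\Omega h\|_2\le C\sqrt t\,|h|,\qquad\|\Omega h-\Lambda h\|_\infty\le C|h|.\tag{21}$$

Given at most $2^{t+1}$ vectors $h_i$, choose one orientation admissible for the union $\Sigma$ of the supports of the $Sh_i$. Let $L$ be the corresponding linear map. Since $\|L_\omega a\|_1\le t\|a\|_1$, estimates (13), (14), (17) and (18) give

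$$\|\Omega h_i-LSh_i\|_Y\le C|h_i|,\qquad\|La\|_Y\le3\sqrt t\,|a|+o(1)\|a\|_1\tag{22}$$

for $a$ supported in $\Sigma$.

Let $h$ be a finitely valued random unit vector of mean zero, and let $h_1,\dots,h_t$ be independent copies. By (11) and (12),

$$\mathbb E\Big|t^{-1}\sum Sh_i\Big|\le\eta+2t^{-1/2}.$$

Applying (22) to each sample gives $\|\mathbb E\Omega h\|_Y\le C$. By homogeneity,

$$\Big\|\sum\Omega h_k\Big\|_Y\le C\sum|h_k|\quad\text{whenever }\sum h_k=0,$$

for any number of terms. Consequently the function

$$\Psi(c,h)=\|c-\Omega h\|_Y+|h|$$

on $Y_t\times H_t$ is within an absolute factor of the norm $\inf\{\sum\Psi(x_k):\sum x_k=x\}$. Call this normed space $E_t$. The map $Q(c,h)=h$ is a metric quotient map onto $H_t$. Its kernel is $C$-isomorphic to $Y_t$.

We next show that $\kappa_n(E_t)\le C\log n$. By (13) and (21), the norm of $E_t$ lies between $C^{-1}$ and $C\sqrt t$ times the Euclidean norm $(\|c\|_2^2/t+|h|^2)^{1/2}$. This settles the case $n>2^t$.

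For $n\le2^t$, let $(c'_k,h'_k)=\sum_iM_{ki}(c_i,h_i)$ with $M$ a contraction. Use (22) for the $2n$ vectors $h_i,h'_k$. On these points $\Psi(c,h)$ is equivalent to $\|c-LSh\|_Y+|h|$, and

$$c_k'-LSh_k'=\sum_iM_{ki}(c_i-LSh_i)+L\Big(\sum_iM_{ki}Sh_i-Sh'_k\Big).$$

The first term is controlled by (15). By (12) and (22), the second has total $\ell_2$-norm at most $(6\sqrt t\,\eta n+o(1))(\sum|h_i|^2)^{1/2}$. Since $\sqrt t\,\eta n\le1$, the bound follows.

*Step 5: an almost harmonic map.* The flow $\Omega\delta_z$ is a single damped ray. The cells divide it into intervals. The piece beginning at $z_k$ has divergence of $\ell_1$-norm at most $2\rho^k$. Hence

$$[\Omega\delta_z]^2\le C\Big(1+t^{-1}\sum_k\rho^{2k}\Big)\le C.$$

By (14), the vectors $f_0(z)=(0,\delta_z)$ have norm at most $C$ in $E_t$.

Take the chain given by a uniformly chosen directed edge of $G$, and put $f=A_{t/4}f_0$. Then $\|f\|\le C$ and $\|\Delta f\|\le C/t$ at every vertex.

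Fix an edge $(x,y)$. If $z$ is at distance $k\le t/4$ from this edge, then $\Lambda\delta_z(x,y)=\pm\frac12\rho^k$, with the plus sign on the side of $x$. Here $\rho^k\ge\frac34$. At any fixed time less than $t/4$, the walk from $x$ is on the side of $y$ with probability at most $\frac13$, by the symmetry of the tree. Writing $f(x)=(0,h_x)$, we obtain

$$\Lambda h_x(x,y)\ge\tfrac12\big(\tfrac23\cdot\tfrac34-\tfrac13\big)=\tfrac1{12},\qquad\Lambda h_y(x,y)\le-\tfrac1{12}.$$

By (13) and (21), $\|c-\Lambda h\|_\infty\le C\|(c,h)\|$. After rescaling, we therefore have a map $f_t$ into $E_t$ that satisfies, everywhere,

$$\|f_t\|\le1,\qquad\|\nabla f_t\|\ge C^{-1},\qquad\|\Delta f_t\|\le C/t.\tag{23}$$

For each $t$ fix $R$ so large that all the estimates above hold. Let $E$ be the $\ell_2$-sum of the spaces $E_t$, and let $Y$ be the $\ell_2$-sum of the kernels of the maps $Q$. Then $E$ is separable and reflexive. Part (a) follows from (15) and Theorem 1. Parts (b) and (d) follow from Step 4. Part (c) follows from (23) and Theorem 1. ∎

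**3.** The positions of the subspace and the quotient in Theorem 2 cannot be exchanged. This asymmetry leads to the failure of duality.

**Theorem 3.** *(a) Let $N$ be a closed superreflexive subspace of a real Banach space $X$. If $X/N\in\mathcal K$, then $X\in\mathcal K$.*

*(b) There is a separable reflexive space $Z\in\mathcal K$ with $Z^*\notin\mathcal K$.*

*(c) For every function $w:(0,1]\to(0,\infty)$ there is a separable reflexive space in $\mathcal K$ on which every uniformly monotone operator, with any modulus $\gamma$ as in (1), satisfies*

$$\liminf_{s\to0}\gamma(s)/w(s)=0.$$

*In particular, some space in $\mathcal K$ admits no modulus of power type.*

**Proof.** (a) By [6] there are $q,M<\infty$ such that all $N$-valued martingale difference sequences satisfy

$$\sum\mathbb E\|v_k\|^q\le M^q\,\mathbb E\Big\|\sum v_k\Big\|^q.$$

Let $f$ map a chain into the unit ball of $X$, with $\|\Delta f\|_{L_1}\le\delta$. Let $i_0,i_1,\dots$ be the stationary walk, and put $d_k=f(i_k)-f(i_{k-1})$. Choose a nearest point $u_k\in N$ to $d_k$, as a fixed function of $(i_{k-1},i_k)$. Put $v_k=u_k-\mathbb E[u_k\mid i_{k-1}]$. Then

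$$\|d_k-v_k\|\le6,\qquad\mathbb E\|d_k-v_k\|\le2\,\mathbb E\operatorname{dist}(d_k,N)+\delta .$$

By Theorem 1 for $X/N$, the number $\tau=\|d_1-v_1\|_{L_q}$ tends to $0$ with $\delta$, uniformly over chains. The sums of the $d_k$ have norm at most $2$. So for every $l$

$$\|\nabla f\|_{L_q}\le\tau+Ml^{-1/q}(2+l\tau).$$

Choosing first $l$ large and then $\delta$ small verifies condition (b) of Theorem 1.

(b) Take $E$ and $Y$ from Theorem 2. If $Y^*\notin\mathcal K$, take $Z=Y$. Otherwise $E^*$ has the Hilbertian subspace $Y^\perp$, with quotient $Y^*\in\mathcal K$. Then $E^*\in\mathcal K$ by (a), and we take $Z=E^*$.

(c) Choose multiples $t_k$ of $4$ with $t_k\ge k^3/w(k^{-2})$. Let $Z_k$ be $E_{t_k}$ with the norm $(\|x\|^2+k^2|Qx|^2)^{1/2}$, and let $Z$ be the $\ell_2$-sum of these spaces.

A function of norm $1$ in $L_2(Z_k)$ lies within $1/k$, in $L_2(E_{t_k})$, of a function with values in $\ker Q$. The added term of the norm is Hilbertian. So (15) gives

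$$\lambda_n(Z_k)\le Cn^{-1/22}+2/k .$$

Each $Z_k$ is finite-dimensional, so $\lambda_n(Z_k)\to0$ for each fixed $k$. Hence $\sup_k\lambda_n(Z_k)\to0$, and $Z\in\mathcal K$.

Let $F$ satisfy (1) on $Z$. Apply (5) to the map $f_{t_k}/(2k)$, which takes values in the unit ball of $Z_k$. By (23), its increments have norm at least $1/(Ck)$, and $\Delta$ applied to it has norm at most $C/t_k$. For all large $k$ we obtain

$$\gamma(k^{-2})\le k^2/t_k\le w(k^{-2})/k.$$

The last assertion is the case $w(s)=e^{-1/s}$. ∎

We end with the position of $\mathcal K$ among the familiar classes. The space $E$ of Theorem 2 is a quotient of $\ell_1$. So by Theorem 1, no space in $\mathcal K$ contains the spaces $\ell_1^n$ uniformly; that is, all spaces in $\mathcal K$ have nontrivial type. Theorem 2(c),(d) shows that the converse fails. The space $Y$ is not superreflexive, since otherwise $E$ would be, by [5]. Thus $\mathcal K$ lies strictly between the superreflexive spaces and the spaces of nontrivial type.

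We have not optimized the exponent in Theorem 2(a), and the proof of Theorem 3(b) does not decide which of $Y$ and $E^*$ is the example.

## CITED LITERATURE

1. R. I. Kachurovskii, *Three theorems on nonlinear equations with monotone operators*, Dokl. Akad. Nauk SSSR, 183 (1968).
2. J. Borwein, A. J. Guirao, P. Hájek, J. Vanderwerff, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc., 137, 1081 (2009).
3. R. C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies, 69, 159 (1972).
4. P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., 13, 281 (1972).
5. P. Enflo, J. Lindenstrauss, G. Pisier, *On the "three space problem"*, Math. Scand., 36, 199 (1975).
6. G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20, 326 (1975).
7. K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal., 2, 137 (1992).
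8. OpenAI, *Nontrivial Markov type forces superreflexivity*, preprint, github.com/openai/math (2026).
9. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., 16, 397 (1969).
10. S. Kwapień, A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34, 43 (1970).
11. N. J. Kalton, N. T. Peck, *Twisted sums of sequence spaces and the three space problem*, Trans. Amer. Math. Soc., 255, 1 (1979).
12. *A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space*, arXiv:2612.22918 (2026).
13. J. Lindenstrauss, A. Pełczyński, *Absolutely summing operators in $\mathcal L_p$-spaces and their applications*, Studia Math., 29, 275 (1968).
14. G. Pisier, Q. Xu, *Random series in the real interpolation spaces between the spaces $v_p$*, Lecture Notes in Math., 1267, 185 (1987).
15. G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.
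16. G. Arzhantseva, E. Guentner, J. Špakula, *Coarse non-amenability and coarse embeddings*, Geom. Funct. Anal., 22, 22 (2012).
17. T. Pytlik, R. Szwarc, *An analytic family of uniformly bounded representations of free groups*, Acta Math., 157, 287 (1986).
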